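# What Faithfulness Guarantees When Only the Response Variable is Observable

Claude

*Autonomous unpublished manuscript*

Wang et al. (2020) identify the causal effects on a response $Y$ from experiments that record $Y$ alone. They compute from the observational distribution the effect predicted by each candidate parent set, and keep the candidate that matches the experiment. This requires different candidates to predict different effects. They call the requirement *interventional-faithfulness*, and argue informally that ordinary faithfulness leaves it little room to fail.

We ask how much of interventional-faithfulness actually follows from faithfulness. For linear Gaussian models we obtain three answers.

1. For every essential graph, a graphical criterion decides whether faithfulness forces two candidates to give different effects. On a connected undirected essential graph, faithfulness implies interventional-faithfulness exactly when there is no cycle of length four.
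2. There is a faithful distribution in which adjusting for a covariate set $S$ gives the effect $(-1)^{|S|}$, for every $S$. An experiment then reveals only one bit about the parent set. We classify all distributions with this behavior.
3. There is a faithful distribution in which $(p!)^{1-o(1)}$ causal orders give the same effects of all $p$ features on $Y$.

Section A fixes the notation. Section B states the results and compares them with earlier work. Section C computes the candidate effects, Section D contains the proofs, and Section E records the limitations.

## A: Preliminary

The variables $X_1,\dots,X_p,Y$ follow a centered linear Gaussian model on a DAG $G$, with no hidden variables. Let $B_{vu}$ be the weight of $u\to v$, and let $\Omega$ be the diagonal matrix of positive error variances. The covariance matrix is
$$\Sigma=T\Omega T^\top,\qquad T=(I-B)^{-1}.$$
The weight of a path is the product of its edge weights, and $T_{vu}$ is the total weight of the directed paths from $u$ to $v$. Markov equivalent DAGs generate the same set of covariance matrices, which we call *the model*.

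Fix a feature $X$. Its effect on $Y$ is $\tau=T_{YX}$. This is zero if $Y$ is a parent of $X$. Otherwise it is the coefficient of $X$ in the regression of $Y$ on $X$ and the parents of $X$. Under $do(X=x)$ the response has the law of the observational variable $Y+\tau(x-X)$. So, given $\Sigma$, two equivalent DAGs predict the same $P(Y\mid do(X))$ exactly when they give the same $\tau$.

The matrix $\Sigma$ is *faithful* if all its conditional independences come from d-separation. Equivalently:

**(F)** Every regression coefficient that is not identically zero on the model is nonzero at $\Sigma$.

In particular, $\Sigma$ is faithful if each of its minors that is not identically zero on the model is nonzero. By Jacobi's complementary minor identity, the minors of $\Sigma^{-1}$ can be used instead.

We use standard facts about the essential graph $\mathcal E$ (Andersson et al., 1997; He & Geng, 2008; Hauser & Bühlmann, 2012). It is a chain graph with chordal chain components. All vertices of a component have the same parents outside it. The DAGs of the class arise by orienting each component without cycles or v-structures, and any ordered clique can be placed first in such an orientation.

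Let $C$ be the chain component of $X$, let $\Pi$ be its set of outside parents, and let $N$ be the set of neighbors of $X$ in $C$. The possible sets $P=\mathrm{Pa}_X[G]\cap C$ are exactly the cliques in $N$, including $\emptyset$. Chordality gives:

**(C)** If $v\in N$ is adjacent to a connected set $H\subseteq C\setminus\{X,v\}$ that meets $N$, then $v$ is adjacent to a vertex of $H\cap N$.

Otherwise a shortest path in $H$ from a neighbor of $v$ to a neighbor of $X$ would close a chordless cycle of length at least four.

## B: Interventional-faithfulness under Faithfulness Alone

Wang et al. (2020) define the *minimal parental back-door admissible set* (MPS) as a back-door admissible set of parents of $X$, none of which is independent of $Y$ given $X$ and the others. Interventional-faithfulness says that, when $X$ is an ancestor of $Y$, equivalent DAGs with different MPS give different effects.

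Suppose $Y$ is not a parent of $X$. A set of parents is admissible exactly when, together with $X$, it d-separates $Y$ from the remaining parents. Indeed, deleting $X$ from an open back-door path connects a remaining parent to $Y$. Conversely, one can cut an open walk to $Y$ at its last remaining parent and prepend $X$. So under faithfulness the MPS consists of the parents with a nonzero coefficient in the regression of $Y$ on $X$ and all its parents.

**Definition 1 (Disputed parents).** An *exit* is a vertex of $C$ with a directed path to $Y$ in $\mathcal E$, possibly of length zero. For a DAG $G$ with parent set $P$:

- $D$ is the union of the connected components of $C\setminus(P\cup\{X\})$ that contain an exit;
- $M$ is the set of vertices of $P$ that are exits or are adjacent to $D$.

Primes denote the same objects for an equivalent DAG $G'$. The *disputed parents* are the vertices of the disjoint sets
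$$Q=M'\cap D,\qquad Q'=M\cap D'.$$
The pair $G,G'$ is *linked* if a vertex of $Q$ is adjacent to $D'\cap N$, or a vertex of $Q'$ is adjacent to $D\cap N$.

Section C shows that $M$ is the part of the MPS inside $C$, and that two MPS differ exactly when there is a disputed parent.

**Definition 2 (Sealed pair).** Suppose the pair is not linked and, after possibly exchanging $G$ and $G'$, that $Q'=\emptyset\ne Q$. Let $U$ be the component of $D$ containing the clique $Q$. Consider the directed paths in $G$ from $X$ to $Y$ whose second vertex is in $U$. Let $u$ be the first vertex after $X$ common to all of them. Let $J$ consist of their vertices after $X$, up to and including $u$. The pair is *sealed* if $X$ has no child in $J\setminus U$.

**Theorem 1.** *Let $G,G'$ be Markov equivalent. If there is no disputed parent, then $\tau=\tau'$ on the whole model. Otherwise $\tau\neq\tau'$ for almost every $\Sigma$, and the following are equivalent:*

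1. *$\tau\ne\tau'$ for every faithful $\Sigma$;*
2. *there is exactly one disputed parent, or the pair is sealed.*

The criterion can be checked in polynomial time by reachability computations.

For an example, let $C$ be a triangle $\{X,Z_1,Z_2\}$, and add the edges $Z_1\to u$, $Z_2\to u$, $w\to u$ and $u\to Y\leftarrow X$. The candidates $P=\emptyset$ and $P'=\{Z_1,Z_2\}$ have two disputed parents. They form a sealed pair, so faithfulness separates them. After adding the edge $X\to u$, the pair is no longer sealed and some faithful distribution gives both the same effect.

Pearl & Paz (2010) characterize when two adjustment sets agree for every distribution. Guo & Perković (2021) partition an equivalence class into subclasses whose effects differ for *some* distribution. Their witnesses are Gaussian, so generic distinctness follows from their work. The new part of Theorem 1 is the equivalence, which concerns *every* faithful distribution.

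**Corollary 2.** *Let $\mathcal E$ be connected and undirected. Every faithful $\Sigma$ satisfies interventional-faithfulness for all features if and only if $\mathcal E$ has no cycle of length four, with or without chords.*

Wang et al. (2020) analyze the line skeleton and the complete skeleton. Corollary 2 makes the extra assumption automatic on an undirected line. We next measure how badly it can fail on the complete skeleton.

Write the other features as $Z_1,\dots,Z_{p-1}$, with $p\ge2$. Let $\beta_S$ be the coefficient of $X$ in the regression of $Y$ on $X$ and $Z_S$. The disputed parents of $S$ and $S'$ form their symmetric difference. So faithfulness gives $\beta_S\ne\beta_{S\cup\{i\}}$ for $i\notin S$. There are thus at least two values, and none is shared by more than half of the sets. Both bounds are attained.

**Theorem 3.** *Let $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_{p-1}$ be distinct positive numbers. Put*
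$$Y=X+\xi_0,\qquad Z_i=X+\xi_i,\qquad \operatorname{Cov}(\xi_i,\xi_j)=\frac{2}{\lambda_i+\lambda_j}\quad\text{for }(i,j)\ne(0,0),$$
*where $\xi$ is Gaussian and independent of $X$. For suitable variances of $X$ and $\xi_0$, this distribution is faithful to the complete graph and*
$$\beta_S=(-1)^{|S|}\quad\text{for every }S.$$
*Conversely, suppose a Gaussian distribution is faithful to the complete graph and $\beta_S$ takes only two values. Then it has this form after rescaling the $Z_i$ and replacing $Y$ by $aY+bX$ for some $a\ne0$ and $b$.*

Pearl (2014) and Dai & Wang (2025) construct repeated Simpson reversals along one prescribed sequence of covariates. In Theorem 3, adding any covariate to any set reverses the sign, and the magnitude never changes.

Experiments on different features might still combine to identify the graph. Indeed, Wang et al. (2020, Theorem 1) equate identifying all effects with identifying the ancestor causal structure, which is the whole graph when the skeleton is complete and $Y$ is last. Under faithfulness alone this equivalence fails.

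**Theorem 4.** *On the complete skeleton, let $m(p)$ be the largest number of causal orders ending in $Y$ that share the effects of all $p$ features, maximized over faithful $\Sigma$. Then*
$$\frac{p!}{(\log p)^{2p}}\,e^{-O(p)}\ \le\ m(p)\ \le\ \frac{p!}{2^{\lfloor p/2\rfloor}}.$$
*In the construction for the lower bound, these effects determine the direction of only an $O(1/\log p)$ fraction of the edges.*

## C: The Computation of Candidate Causal Effects

Besides $(B,\Omega)$, we use a parametrization shared by the whole class. Regressing each chain component on its outside parents gives, for the vector $V$ of all variables,
$$V=AV+\varepsilon,\qquad \Sigma^{-1}=(I-A)^\top K(I-A). \tag{1}$$
Here $A$ has a free entry for each directed edge of $\mathcal E$. The precision matrix $K$ of $\varepsilon$ is any positive definite matrix supported on the diagonal and the undirected edges. By the facts in Section A, these parameters give exactly the model.

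Let $\gamma_w=((I-A)^{-1})_{Yw}$ for $w\in C$. This polynomial is nonzero exactly when $w$ is an exit. Put $k=K_{NX}$. For a parent set $P$, let $R=C\setminus(P\cup\{X\})$ and define vectors on $C$ by
$$\varphi_R=K_{RR}^{-1}\gamma_R,\qquad \varphi_{P\cup\{X\}}=0,\qquad h=\gamma-K_{CC}\varphi .$$

**Lemma 1.**

1. *$\mathbb E[Y\mid\Pi,P,X]=\mathbb E[Y\mid\Pi]+h^\top\varepsilon_C$ and $\tau=\gamma_X-k^\top\varphi_N$. In the regression of $R$ on $\Pi,P,X$, the coefficient vector of $X$ is $-K_{RR}^{-1}K_{RX}$.*
2. *As vectors of rational functions, $\varphi$ has support $D$ and $h_{C\setminus\{X\}}$ has support $M$.*
3. *A component of $D$ that avoids $Q$ is contained in $D'$. Hence $D=D'$ exactly when there is no disputed parent.*

*Proof.* The vector $\varepsilon_C$ is independent of the pair $(\Pi,\,Y-\gamma^\top\varepsilon_C)$. Conditioning on $\Pi,P,X$ is the same as conditioning on $\Pi,\varepsilon_P,\varepsilon_X$. Gaussian conditioning now gives part 1. If $Y\in P$, then $\varphi=0$ and $\gamma_X=0$, as required.

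In part 2, the entries outside the stated supports vanish by definition. To see that the others do not, take all free entries of $A$ positive, and take $K$ diagonally dominant with negative entries on all undirected edges. The inverse of every connected principal block is then entrywise positive. So $\varphi>0$ on $D$ and $h>0$ on $M$.

For part 3, follow a path inside the component, starting at an exit. Its first vertex outside $D'$ would lie in $M'$, and hence in $Q$. □

By parts 1 and 2, $M$ is the part of the MPS inside $C$. If $D=D'$, then $h=h'$ and the two MPS coincide. If there is a disputed parent, then $M\neq M'$. With $f=\varphi-\varphi'$ we have
$$\tau'-\tau=k^\top f_N, \tag{2}$$
and $f$ involves neither $k$ nor $K_{XX}$.

Drton et al. (2024) study implications between Gaussian conditional independences through divisibility of minors. We apply the same idea to an equality between two effects.

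**Lemma 2.** *Let $\kappa$ be the vector $k$ in parametrization (1), or a set of edge weights in the parametrization $(B,\Omega)$. Let $\Delta$ be a nonzero linear form in $\kappa$ with coefficients rational in the other parameters. Let $\Phi$ be its primitive part, obtained by rescaling the coefficients to coprime polynomials. If $\Delta\ne0$ at every faithful $\Sigma$, then $\Phi$ divides a nonzero minor of $\Sigma^{-1}$ in the first case, and of $\Sigma$ in the second.*

*Proof.* The polynomial $\Phi$ is primitive and linear in $\kappa$, so it is irreducible. Solve $\Delta=0$ for one coordinate of $\kappa$. Since $\kappa=0$ is allowed, the solution is a valid parameter for a nonempty open set of values of all the other coordinates. None of these points is faithful. So the product of the nonzero minors vanishes identically after the substitution. By Gauss's lemma, $\Phi$ divides this product, and hence one of the minors. □

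## D: Theoretical Guarantee

Part D.1 proves the criterion, Part D.2 treats one experiment, and Part D.3 treats all experiments together and their cost.

### D.1: proof about the graphical criterion

**Lemma 3.** *If the pair is linked and has at least two disputed parents, then $\tau=\tau'$ at some faithful $\Sigma$.*

*Proof.* By symmetry, let $z\in Q$ be adjacent to $d\in D'\cap N$. Let $\Phi=\sum_{v\in N}\Phi_vk_v$ be the primitive part of (2), so that $\Phi_vf_w=\Phi_wf_v$. Suppose the conclusion fails. By Lemma 2, $\Phi$ divides a nonzero minor of $\Sigma^{-1}$.

Let $x$ be an indeterminate vector supported on the triangle $\{X,z,d\}$. Replace $K$ by $K+txx^\top$, which respects its zero pattern. By (1) this changes $\Sigma^{-1}$ by a matrix of rank one. Every minor therefore has degree at most one in $t$, and so does
$$\Phi(t)=\sum_v\Phi_v(t)k_v+t\,x_X\big(x_z\Phi_z(t)+x_d\Phi_d(t)\big).$$
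No $\Phi_v(t)$ involves $k$ or $x_X$. Hence
$$\deg_t\Phi_z(t)\le1,\qquad x_z\Phi_z(t)+x_d\Phi_d(t)\ \text{is constant in }t. \tag{3}$$

We work with polynomials in $K_{zz},K_{zd},K_{dd}$ over the field $\mathbb F$ of rational functions in the other parameters. Below, $a,b,c,c'$ denote $K_{zz},K_{zd},K_{dd},K_{dd}$ respectively, each shifted by an element of $\mathbb F$. All the quantities written with $\alpha$ lie in $\mathbb F$.

Since $z\in P'$, eliminating the other coordinates from the equations for $\varphi'$ gives $\varphi'_d=\alpha'/c'$, with $\alpha'\neq0$. Since $d$ is adjacent to $z\in D$, either $d\in Q'$ or $d\in D$.

*Case 1: $d\in Q'$.* Here $f_z=\alpha/a$ with $\alpha\ne0$, and $f_d=-\alpha'/c'$. Thus $\Phi_z=\rho\alpha c'$ and $\Phi_d=-\rho\alpha'a$ for a nonzero polynomial $\rho$. The second expression in (3) has the factor
$$x_z\alpha(c'+tx_d^2)-x_d\alpha'(a+tx_z^2).$$
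This factor depends on $t$, a contradiction.

*Case 2: $d\in D$.* Elimination gives $a\varphi_z+b\varphi_d=\alpha_z$ and $b\varphi_z+c\varphi_d=\alpha_d$. Put $\ell=c\alpha_z-b\alpha_d$. Then
$$f_z=\frac{\ell}{ac-b^2}\neq0,\qquad \frac{f_d}{f_z}=\frac{(a\alpha_d-b\alpha_z)c'-\alpha'(ac-b^2)}{c'\ell}.$$
We show that $c'\ell$ divides $\Phi_z$. The last numerator contains the term $\alpha'b^2$, so neither $c$ nor $c'$ divides it. Hence $c'$ divides $\Phi_z$. If $\alpha_d=0$, the fraction is in lowest terms and $c'\ell$ divides $\Phi_z$.

If $\alpha_d\ne0$, impose $\ell=0$ by solving for $K_{zd}$. The vector $f$ remains defined, because $a$ is still free, and now $f_z=0$. Suppose all of $f_N$ vanished. We have $f_X=0$, and $(K_{CC}f)_v=0$ for $v\in C\setminus(N\cup\{X\})$. These force $f=0$, so $\varphi=\varphi'$ and $h=h'$.

Take a second disputed parent $y\ne z$. If $y\in Q'$, then $\varphi_y=0\ne\varphi'_y$. If $y\in Q$, then $h_y=0\ne h'_y$. In each case the nonzero quantity does not involve $K_{zd}$, so it survives the substitution. This is a contradiction.

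Thus some $f_v$ with $v\in N$ stays nonzero on $\ell=0$. From $\Phi_zf_v=\Phi_vf_z$ we get that $\ell$ divides $\Phi_z$. As $\ell$ and $c'$ are coprime, $c'\ell$ divides $\Phi_z$ here too.

Both $c'$ and $\ell$ acquire degree one in $t$ under the perturbation. So $\deg_t\Phi_z(t)\ge2$, contradicting (3). □

For pairs that are not linked we need two classical facts.

- **Frobenius** (see Brualdi & Ryser, 1991). If the nonzero entries of a square matrix are distinct indeterminates and its determinant is nonzero, then every factor of the determinant is a scalar multiple of a minor.
- **Lindström–Gessel–Viennot.** The minor $\det T_{S_1S_2}$ is the signed sum of the weights of the vertex-disjoint systems of directed paths from $S_2$ to $S_1$. Its use for covariance minors follows Sullivant et al. (2010).

**Lemma 4.** *Suppose the pair is not linked and has a disputed parent. Then $\tau\ne\tau'$ for every faithful $\Sigma$ if and only if the pair is sealed.*

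*Proof.* Assume $Q\ne\emptyset$. Let $U$ be the component of $D$ containing $Q$. Let $U'$ be the component of $D'$ containing $Q'$, with $U'=\emptyset$ if $Q'=\emptyset$.

*Step 1: the difference is a signed sum of paths.* Let $H$ be a component of $D$ that meets $N$. Its outside neighbors in $C\setminus\{X\}$ lie in $M$. None of them lies in $D'$, since by (C) the pair would then be linked. So if $H\ne U$, Lemma 1 shows that $H$ is also a component of $D'$. The symmetric statement holds too, and components that miss $N$ contribute nothing to the effects. Therefore
$$\tau-\tau'=\sigma(U)-\sigma(U'),\qquad \sigma(H)=-\gamma_H^\top K_{HH}^{-1}K_{HX}.$$

If $Q'=\emptyset$, put $G_0=G$. Otherwise let $G_0$ be a DAG of the class with parent set $P\cap P'$. In the latter case, an outside neighbor $v\neq X$ of $U$ in $C$ lies in the clique $P$ and not in $D'$. It is therefore adjacent to $Q'\subseteq D'$, which forces $v\in P'$. The same argument applies to $U'$. So in both cases the outside neighbors of $U$ and $U'$ in $C$ are $X$ and parents of $X$ in $G_0$.

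A shortest path from $X$ through $U$ starts with an edge out of $X$. It is directed, because $G_0[C]$ has no v-structure. By acyclicity, all edges between $U$ and the rest of $C$ point into $U$. Hence the entries of $-K_{UU}^{-1}K_{UX}$ are the total weights of the paths from $X$ through $U$. Also, $\gamma_w$ is the total weight of the paths from $w$ to $Y$ that meet $C$ only in $w$. So $\sigma(U)$ is the total weight of the paths from $X$ to $Y$ with second vertex in $U$, and likewise for $U'$.

Let $u$ be the first vertex after $X$ common to all these paths. Call their initial parts from $X$ to $u$ *segments*. In the edge weights of $G_0$,
$$\tau-\tau'=\Phi\cdot T_{Yu}, \tag{4}$$
where $\Phi$ sums the segment weights, with sign $+$ for $U$ and $-$ for $U'$.

*Step 2: a sealed pair is separated.* A parent of $J$ that is also a descendant of $J$ lies on a segment, and so belongs to $J$. Regress $u$ on the parents of $J$ outside $J$. The coefficient of $X$ is then the total weight of the paths from $X$ to $u$ through $J$. For a sealed pair this equals $\Phi$. The factor $T_{Yu}$ is either $1$ or a regression coefficient. Neither factor is identically zero, so (F) and (4) give $\tau\ne\tau'$.

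*Step 3: $\Phi$ is primitive.* Regard $\Phi$ as a linear form in the weights of the edges from $X$ into $U\cup U'$. If $X\to u$ is a segment, one coefficient is $\pm1$. Otherwise Menger's theorem gives two internally disjoint segments.

Suppose $\Phi=g\Psi$, where $g$ is free of those edge weights. Since $\Phi$ has degree at most one in each variable, $g$ and $\Psi$ use disjoint variables. Write the two segments as products of monomials $g_1\psi_1$ and $g_2\psi_2$. Then $g_1\psi_2$ is a segment inside their union that starts like the second one. So it equals the second one, and disjointness gives $g_1=g_2=1$. Any further monomial of $g$ would give a segment properly containing another, which is impossible. Thus $g$ is constant.

*Step 4: a separated pair is sealed.* Suppose $\tau\ne\tau'$ at every faithful $\Sigma$. By Lemma 2, $\Phi$ divides a nonzero minor
$$\det\Sigma_{S_1S_2}=\sum_S\det\Omega_{SS}\,\det T_{S_1S}\,\det T_{S_2S}.$$
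Since $\Phi$ is irreducible and free of $\Omega$, it divides a nonzero minor of $T$. As $\det(I-B)=1$, the minors of $T$ are, up to sign, the minors of $I-B$.

Replace $I$ by a diagonal matrix of indeterminates, and homogenize the factorization row by row. Frobenius's theorem applies. Setting the diagonal back to $1$, we find that $\Phi$ is a scalar multiple of a minor of $T$.

One monomial of this minor is a single path from $X$ to $u$. By the Lindström–Gessel–Viennot lemma, its rows are $S\cup\{u\}$ and its columns are $S\cup\{X\}$ for some set $S$. So $\Phi$ is a scalar multiple of the total weight of *all* paths from $X$ to $u$ that avoid $S$.

In particular all its signs agree, so $U'=\emptyset$. An edge from $X$ into $J\setminus U$, continued along a segment, would be a path avoiding $S$ that does not occur in $\Phi$. There is thus no such edge, and the pair is sealed. □

*Proof of Theorem 1.* With no disputed parent, Lemma 1 gives $D=D'$ and $\tau=\tau'$. A disputed parent $z$ has $f_z\not\equiv0$, so (2) is then nonzero almost everywhere.

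Suppose there is exactly one, say $Q=\{z\}$ and $Q'=\emptyset$. Then $D'\subseteq D$, the vector $f$ is supported on $D$, and $K_{DD}f_D=h'_D=h'_ze_z$. Hence
$$\tau'-\tau=h'_z\,\big(K_{DD}^{-1}K_{DX}\big)_z,$$
a form of the omitted-variable formula of Cochran (1938). By Lemma 1, each factor is $1$ or, up to sign, a regression coefficient that is not identically zero. So (F) gives $\tau\ne\tau'$.

With two or more disputed parents, apply Lemma 3 or Lemma 4. □

*Proof of Corollary 2.* If $X$ is an ancestor of $Y$ in just one of the DAGs, exactly one effect is zero by (F). So assume it is an ancestor in both. The only exit is $Y$, so $D$ and $D'$ are connected, contain $Y$ and meet $N$. By (C), any disputed parent makes the pair linked. We must therefore decide whether two disputed parents can occur.

Suppose there is no cycle of length four. By chordality, every block (biconnected component) is an edge or a triangle. The component of $Y$ in $\mathcal E-X$ then contains at most two neighbors of $X$. One of them equals $Y$ or separates $X$ from $Y$, so it is not a parent of $X$. At most one disputed parent remains.

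Suppose instead that some block has at least four vertices. Its vertex $q$ nearest to $Y$ lies on a cycle of length at least four in the block. Choose $X\neq q$ on this cycle so that its two cycle neighbors $z,z'$ differ from $q$. For $P=\{z\}$ and $P'=\{z'\}$, the feature $X$ is an ancestor of $Y$ in both DAGs, and both $z$ and $z'$ are disputed. Lemma 3 gives a faithful $\Sigma$ with equal effects. □

### D.2: proof about a single experiment

*Proof of Theorem 3.* Let $\Gamma$ be the covariance matrix of $\xi_1,\dots,\xi_{p-1}$, and let $b_i=\operatorname{Cov}(\xi_i,\xi_0)$. The matrix $\Gamma$ is the Gram matrix of the functions $\sqrt2e^{-\lambda_it}$ on $(0,\infty)$, so it is positive definite. The distribution thus exists when $\operatorname{Var}\xi_0$ is large.

Regressing on $X,Z_S$ is the same as regressing on $X,\xi_S$. Therefore
$$\beta_S=1-\mathbf 1^\top\Gamma_{SS}^{-1}b_S=\frac{\det(\Gamma_{SS}-b_S\mathbf 1^\top)}{\det\Gamma_{SS}}. \tag{5}$$
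Now
$$\Gamma_{ij}-b_i=\frac2{\lambda_i+\lambda_j}-\frac2{\lambda_i}=-\frac{\lambda_j}{\lambda_i}\,\Gamma_{ij}.$$
The matrix in the numerator of (5) is thus similar to $-\Gamma_{SS}$, and $\beta_S=(-1)^{|S|}$.

For faithfulness, every partial covariance must be nonzero. First consider those that do not condition on $Y$. They do not depend on $\operatorname{Var}\xi_0$.

- For $(X,Y)$ given $Z_S$, use $\beta_S\ne0$.
- For $(X,Z_i)$ given $Z_S$, put $S'=S\cup\{i\}$. The regression coefficients of $X$ on $Z_{S'}$ are proportional to $c=\Gamma_{S'S'}^{-1}\mathbf 1$. If $c_i=0$, the function $1-\sum_{j\in S}2c_j/(\lambda+\lambda_j)$ has $|S|+1$ zeros. Its numerator is monic of degree $|S|$, so this is impossible.
- For $(Z_i,Z_j)$ or $(Z_i,Y)$ given $X$ and $Z_S$, the partial covariance is a ratio of nonzero Cauchy determinants. Given $Z_S$ alone, it tends to the same value as $\operatorname{Var}X\to0$.

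Fix $\operatorname{Var}X$ small enough. As $\operatorname{Var}\xi_0\to\infty$, adding $Y$ to a conditioning set changes each partial covariance by $o(1)$. So a large value gives faithfulness.

For the converse, sets differing in one element have different values, so $\beta_S$ depends only on the parity of $|S|$. Transform $Y$ so that $\beta_S=(-1)^{|S|}$. Rescale each $Z_i$ so that its regression coefficient on $X$ is $1$, which (F) permits. Then $\xi_0=Y-X$ and $\xi_i=Z_i-X$ are independent of $X$, and (5) holds.

Singletons give $b_i=2\Gamma_{ii}$. Pairs then give $(\Gamma_{ij}-b_i)(\Gamma_{ij}-b_j)=\Gamma_{ij}^2$, so $\Gamma_{ij}=b_ib_j/(b_i+b_j)$. Setting $\lambda_i=2/b_i>0$ yields the stated form. The $\lambda_i$ are distinct because $\Gamma$ is nonsingular. □

### D.3: proof about all experiments and intervention cost

The idea for Theorem 4 is to arrange the features in a repeating cycle of types. For almost every type, the effect will be the same in every repetition, so features of that type can be permuted without changing any effect. The next lemma builds one cycle.

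**Lemma 5.** *Let $r\ge2$ and $g=(r+1)^2$. There are a symmetric $r\times r$ matrix $L_0$, vectors $x_1,\dots,x_g\in\mathbb R^r$ and nonzero reals $c_1,\dots,c_g$ with the following properties, where*
$$L_j=L_0+\sum_{i\le j}x_ix_i^\top,\qquad v_j=\sum_{i\le j}c_ix_i .$$

1. *$x_i^\top x_j\ne0$ for all $i,j$.*
2. *$L_g=L_0+nI$ for some $n>0$, and $v_g=0$.*
3. *At least $r^2$ indices $j$ are* good*, meaning that $x_j$ is an eigenvector of $L_j$ and $x_j^\top v_j=0$.*

*Proof.* Start with $L_0$ having simple spectrum, and append the pairs $(x,c)$ one at a time. Write $L,v$ for the current sums. We perform $r$ rounds, each consisting of one preparatory step and $r$ good steps.

*Preparatory step.* Let $L$ have eigenvalues $\mu_1<\dots<\mu_r$ and orthonormal eigenvectors $e_1,\dots,e_r$. Append $x=\sqrt\delta\sum_lw_le_l$, with $w$ generic and $\delta>0$ small. The spectrum stays simple, and the lowest eigenvector becomes
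$$e_1+\delta w_1\sum_{l>1}\frac{w_l}{\mu_1-\mu_l}e_l+O(\delta^2).$$
It is therefore orthogonal to none of the vectors chosen so far. Also, $x$ is orthogonal to no earlier vector and to no new eigenvector. A generic $c\ne0$ then makes $v$ orthogonal to no eigenvector.

*Good steps.* Let $\mu_i,e_i$ now denote the new eigenpairs, and put $\mu_{r+1}=\mu_r+1$. At step $i=1,\dots,r$ we append an eigenvector $x$ of the current $L$, with eigenvalue $\mu_i$ and squared length $\mu_{i+1}-\mu_i$. Afterwards $x$ has eigenvalue $\mu_{i+1}$.

For $i=1$, take $x$ parallel to $e_1$. For $i>1$, the earlier good vectors of this round lie in the span of $e_1,\dots,e_{i-1}$. So $e_i$ still has eigenvalue $\mu_i$, and $e_i^\top v\neq0$. The preceding vector also has eigenvalue $\mu_i$, and it is orthogonal to no chosen vector. Take $x$ in a generic direction of the plane spanned by these two.

In every step $x$ is orthogonal neither to $v$ nor to any chosen vector. The choice $c=-x^\top v/\|x\|^2\neq0$ makes the index good. At the end of the round the spectrum is $\mu_2,\dots,\mu_{r+1}$, which is simple again.

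*Closing the cycle.* After the rounds, append one generic pair, so that $v\ne0$ and $L-L_0$ is not a scalar matrix. Choose $n$ so large that $W=nI+L_0-L$ is positive definite. Let $o_1,\dots,o_r$ be the columns of a rotation matrix, and append the pairs
$$x=W^{1/2}o_l,\qquad c=-o_l^\top W^{-1/2}v\qquad(l=1,\dots,r),$$
with $v$ fixed at its value before these steps. This gives property 2. Each new coefficient and each new inner product is a nonzero analytic function of the rotation; for $o_l^\top Wo_{l'}$ this uses that $W$ is not scalar. A generic rotation makes them all nonzero. The number of steps is $r(r+1)+1+r=g$. □

*Proof of Theorem 4.* For the upper bound, pair the positions as $(1,2),(3,4),\dots$. Swapping one pair changes the parent set of each of its features by one element, and leaves all other parent sets unchanged. By Theorem 1, the $2^{\lfloor p/2\rfloor}$ orders related by such swaps have distinct effect vectors.

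For the lower bound, apply Lemma 5 with $r=\lceil\log p\rceil$. Extend $x_t,c_t$ with period $g$, and call $t \bmod g$ the *type* of $X_t$. Define
$$\operatorname{Cov}(X_t,X_{t'})=\mathbf 1_{t=t'}+x_t^\top(sI+L_0)^{-1}x_{t'},\qquad \operatorname{Cov}(X_t,Y)=c_t .$$
Condition on any set of other features and let $s\to\infty$. The partial covariance of two features is $x_t^\top x_{t'}/s+O(s^{-2})$, and that of $X_t$ and $Y$ is $c_t+O(s^{-1})$. Fix $s$ so large that all of these are nonzero. As in Part D.2, a large $\operatorname{Var}Y$ then makes $\Sigma$ positive definite and faithful to the complete graph.

Consider the order $X_1,\dots,X_p,Y$ and a position $t=qg+j$ with $1\le j\le g$. Let $H$ have rows $x_1^\top,\dots,x_t^\top$, and let $c=(c_1,\dots,c_t)^\top$. By the Woodbury identity, the coefficient vector in the regression of $Y$ on the first $t$ features is
$$c-H(sI+L_0+H^\top H)^{-1}H^\top c .$$
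The effect of $X_t$ is its last entry. By property 2, this equals
$$c_j-x_j^\top\big((s+qn)I+L_j\big)^{-1}v_j .$$
For good $j$ the second term vanishes, so the effect is $c_j$ for every $q$.

The matrix $\Sigma$ is invariant under permutations of features of the same type. Permuting the features within each good type therefore changes no feature's effect. This gives at least $(\lfloor p/g\rfloor!)^{r^2}$ orders. Since $r^2\lfloor p/g\rfloor=p-O(p/\log p)$, the logarithm of this number is at least
$$p\log p-2p\log\log p-O(p).$$
Finally, for large $p$, any two features of good types occur in both relative orders. All but $O(p/\log p)$ features have good types, which proves the statement about edges. □

Under interventional-faithfulness, Wang et al. (2020, Proposition 5) use at most $\frac56p+O(\log p)$ interventions on average on the complete skeleton. A simple example shows that this saving also depends on the extra assumption.

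**Proposition 5.** *There is a faithful $\Sigma$ on the complete skeleton such that, for every causal order, determining all effects from response-only single-variable experiments requires intervening on at least $p-1$ features.*

*Proof.* Give all variables unit variance and pairwise correlation $1/2$. Every regression on $t$ variables has all coefficients equal to $1/(t+1)$, so $\Sigma$ is faithful. A feature in position $t$ has effect $1/(t+1)$ if it precedes $Y$, and zero otherwise.

Suppose two features are never intervened on. If at least one precedes $Y$, exchange them. Otherwise move one of them to just before $Y$. Either change preserves the results of all experiments performed and alters an effect. □

## E: Limitations

The results concern exact population quantities in linear Gaussian models. The examples remain counterexamples in any larger model class, but we make no claim that the positive direction of Theorem 1 extends beyond the Gaussian case.

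The violations have measure zero, so the procedure of Wang et al. (2020) is unaffected for generic parameters. Our results describe its guarantees when faithfulness is the only assumption.

Theorem 4 determines $\log m(p)$ to first order. It places $\log(p!/m(p))$ between $\Omega(p)$ and $O(p\log\log p)$, and we have not closed this gap.
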